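# Which $\ell_p$ Norms Certify Contraction of Continuous-Time Neural Networks?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Contraction of a neural network is commonly tested in a diagonally weighted $\ell_1$, $\ell_2$ or $\ell_\infty$ norm. We ask which subsets of $[1,\infty]$ arise as the set of all $p$ for which some diagonally weighted $\ell_p$ norm works.

We list these sets completely for linear systems, and for Hopfield and firing-rate networks whose activation slopes range over $[-1,1]$. Apart from $\emptyset$, $]1,\infty[$ and $[1,\infty]$, they are intervals $]p_1,p_2[$ with $1<p_1<p_2<\infty$. Linear systems produce exactly the intervals containing $2$, whereas networks of eight neurons produce all of them. For slopes ranging over $[0,1]$ we do not obtain a complete list. We prove, however, that for every $p\notin\{1,2,\infty\}$ some such network is contracting in $\ell_p$ and in no diagonally weighted $\ell_1$, $\ell_2$ or $\ell_\infty$ norm. Finally, for $n$ neurons with uniform dissipation and no self-loops, we find the sharp order of the extra dissipation needed after a change of exponent. Passing to the conjugate exponent can cost a factor of order $n^{1/8}$, and no more.

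## I. Introduction

**Motivation.** A contracting network forgets its initial state, entrains to periodic inputs and tolerates disturbances. To certify these properties one must first choose a norm. Davydov, Proskurnikov and Bullo [1] compute the best diagonally weighted $\ell_1$ and $\ell_\infty$ norms for Hopfield and firing-rate networks.

Their results might suggest that no further non-Euclidean exponent is needed. For a Metzler matrix, all exponents give the same optimal rate. For any matrix, $p=1$ and $p=\infty$ give the same rate, and $p=2$ does at least as well. We ask what happens at the other exponents. Can a network be contracting only for $p$ close to $7$? Are conjugate exponents interchangeable, as $1$ and $\infty$ are for a matrix?

**Literature review.** Fang and Kincaid [2] applied $\ell_p$ log norms to Hopfield networks. Euclidean conditions include diagonal stability [3], which gives global stability, and the recent linear matrix inequalities for contraction in [4]. Aminzare and Sontag [5] give a biochemical model that is contracting in a diagonally weighted $\ell_p$ norm only for $p=1$. Ofir and Margaliot [6] show that non-absolute norms can succeed where all absolute norms fail. We know of no earlier description of the possible sets of exponents.

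The closest mathematical results concern operator norms. Interpolation gives convexity in $1/p$ [7], and a change of density turns an $L_p$ operator into an $L_2$ operator [8], [9]. Asymmetry between conjugate exponents is known for convolutions on noncommutative groups [10], [11] and for twisted convolutions [12]. Martín, Merí and Popov [13] showed that the real numerical range controls the operator norm on $L_p$ when $p\ne2$. Theorem 10 below is in a similar spirit.

**Contributions.** First, we show that for linear systems the classical constraints are the only constraints on the optimal rate as a function of $p$. Second, we show that activations with slopes in $[-1,1]$ remove the special role of $p=2$ entirely. Third, we show that for monotonic activations every $p\notin\{1,2,\infty\}$ certifies networks that the three usual exponents miss. This uses an $\ell_p$ counterpart of the vertex reduction in [1, Lemma 8], valid for $p\neq2$ under strong self-excitation. Fourth, we compare exponents sharply, up to dimension-free constants, for networks without self-loops.

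**Notation.** We write $[\eta]$ for the diagonal matrix with diagonal $\eta$, and $\|x\|_{p,[\eta]}=\|[\eta]x\|_p$ for $\eta\in\mathbb R^n_{>0}$. The associated log norm is $\mu_{p,[\eta]}$. Absolute values and vector inequalities are entrywise, and $t_+=\max\{t,0\}$. The spectral abscissa and radius are $\alpha$ and $\rho$. The Metzler majorant $\lceil A\rceil$ replaces each off-diagonal entry of $A$ by its absolute value.

## II. Preview of the main results

For a compact family $\mathcal M\subset\mathbb R^{n\times n}$, define its *profile* by
$$\psi_{\mathcal M}(\theta)=\inf_{\eta\in\mathbb R^n_{>0}}\ \max_{M\in\mathcal M}\ \mu_{1/\theta,[\eta]}(M),\qquad \theta\in[0,1].$$
Its *exponent set* is $\{p\in[1,\infty]:\psi_{\mathcal M}(1/p)<0\}$. The linear system $\dot x=Ax$ corresponds to $\mathcal M=\{A\}$.

The Hopfield and firing-rate networks are
$$\dot x=-Cx+A\Phi(x)+u,\qquad \dot x=-Cx+\Phi(Ax+u),$$
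where $C\succeq0$ is diagonal and $\Phi$ acts entrywise with difference quotients in the *slope range* $[d_1,d_2]$. Their profiles and exponent sets are those of the families
$$\{-C+A[d]:d\in[d_1,d_2]^n\},\qquad\{-C+[d]A:d\in[d_1,d_2]^n\}.$$
Thus $-\psi(1/p)$ is the best contraction rate that a weighted $\ell_p$ norm certifies for all such $\Phi$. For Hopfield networks it is also the best rate for any single activation whose slopes have infimum $d_1$ and supremum $d_2$, by [1, Theorem 17]. Examples are ReLU and $\tanh$ for $[0,1]$, and $|\cdot|$ and $\sin$ for $[-1,1]$.

**Theorem 1 (Linear systems).**

(i) The exponent sets of real square matrices are exactly $\emptyset$, $]1,\infty[$, $[1,\infty]$, and the intervals $]p_1,p_2[$ with $1<p_1<2<p_2<\infty$.

(ii) A function $f$ on $[0,1]$ is a uniform limit of profiles of matrices if and only if it is continuous and convex, $f(0)=f(1)$, and $f(1/2)=\min f$.

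**Theorem 2 (Slope range $[-1,1]$).** The following hold for both network models.

(i) The exponent sets are exactly $\emptyset$, $]1,\infty[$, $[1,\infty]$, and the intervals $]p_1,p_2[$ with $1<p_1<p_2<\infty$. Each occurs with $C=I$ and at most eight neurons.

(ii) Every continuous convex function on a compact subinterval of $]0,1[$ is a uniform limit there of profiles of networks with scalar $C$.

**Theorem 3 (Slope range $[0,1]$).**

(i) For every $p\in\,]1,\infty[\,\setminus\{2\}$ and for both models, some network with $C=I$ is contracting in the $\ell_p$ norm and in no diagonally weighted $\ell_1$, $\ell_2$ or $\ell_\infty$ norm.

(ii) For $1<p\le3$ and $0<k<p$, the Hopfield network with
$$C=(p-1)I_2,\qquad A=\begin{bmatrix}p-2&k\\-k&p-2\end{bmatrix}$$
is contracting in the $\ell_p$ norm. Its exponent set shrinks to $\{p\}$ as $k\uparrow p$.

Let $c_p(A)$ be the value at $1/p$ of the profile of the network with $C=0$. Then $p$ belongs to the exponent set for $C=cI$ exactly when $c>c_p(A)$.

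**Theorem 4 (Cost of changing the exponent).** Consider either model, with slope range $[0,1]$ or $[-1,1]$. For $2\le p<\infty$ and $1\le r\le\infty$, put
$$\gamma(p,r)=\max\Big\{\frac1p-\frac1r,\ 0,\ \frac1p\Big(\frac2r-1\Big)\Big\}.$$
Every $A\in\mathbb R^{n\times n}$ with zero diagonal satisfies
$$c_r(A)\le8\,n^{\gamma(p,r)}c_p(A).$$
Conversely, there is $k_p>0$ such that, for each $n\ge2$, some such $A$ satisfies $c_r(A)\ge k_p\,n^{\gamma(p,r)}c_p(A)>0$ for all $r$.

For $1<p<2$, transposition gives the same result with $p$ and $r$ replaced by their conjugates in $\gamma$. When $r$ is conjugate to $p\ge2$, we have $\gamma=(p-2)/p^2$. Its maximum is $1/8$, attained at $p=4$.

Sections III and IV state the tools, whose proofs are in the Appendix. Section V proves the four theorems.

## III. Review of weighted $\ell_p$ log norms

For $1<p<\infty$, let $J(t)=\operatorname{sign}(t)|t|^{p-1}$ act entrywise, and put $w_i=\eta_i^p$. By Lumer's equality [1, Lemma 15], $\mu_{p,[\eta]}(M)\le b$ if and only if
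$$\sum_iw_iJ(x_i)(Mx)_i\le b\sum_iw_i|x_i|^p\qquad\text{for all }x\in\mathbb R^n. \tag{1}$$

We use two consequences. First, (1) is linear in $w$. If a group of signed permutation matrices preserves $\mathcal M$ under conjugation, averaging lets us take $w$ constant on the orbits of coordinates.

Second, call $\mathcal M$ *irreducible* if the union of the digraphs of its members is strongly connected. A nonzero $w\ge0$ satisfying (1) on such a family is positive. Otherwise there would be $i,j,M$ with $w_i>0=w_j$ and $M_{ij}\neq0$, and $x=e_i+te_j$ would violate (1) for a suitable $t$.

**Lemma 5 (Elementary properties of profiles).** Every profile is continuous and convex. Moreover,
$$\psi_{\mathcal M^\top}(\theta)=\psi_{\mathcal M}(1-\theta),\qquad \psi_{a\mathcal M+bI}=a\psi_{\mathcal M}+b\ \ (a\ge0),\qquad \psi_{\mathcal M\oplus\mathcal N}=\max\{\psi_{\mathcal M},\psi_{\mathcal N}\}.$$

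Transposition exchanges the two network models, so it suffices to treat Hopfield networks.

Put $\nu_A(\theta)=\inf_\eta\|A\|_{1/\theta,[\eta]}$. The next lemma combines [1, Theorem 10] with a finite-dimensional form of the change of density [8], [9].

**Lemma 6 (Classical constraints for one matrix).** The function $\nu_A$ is log-convex. Both $\psi_A$ and $\nu_A$ are minimal at $1/2$, and
$$\psi_A(0)=\psi_A(1)=\alpha(\lceil A\rceil),\qquad\nu_A(0)=\nu_A(1)=\rho(|A|).$$

We also use a test for lower bounds. For finite $p$ and a random vector $x$ with $0<\mathbb E\|x\|_p^p<\infty$, summing against arbitrary weights shows that
$$\mathbb E|(Ax)_i|^p\ge b^p\,\mathbb E|x_i|^p\ \text{ for all }i\quad\Longrightarrow\quad\nu_A(1/p)\ge b. \tag{2}$$

## IV. New results on $\ell_p$ log norms

### A. Turning operator norms into profiles

For $B\in\mathbb R^{m\times m}$ and $L\ge4$, define the ring operator on $(\mathbb R^m)^L$ by
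$$Z_L(B)(x^1,\dots,x^L)=(Bx^L,x^1,\dots,x^{L-1}).$$

**Lemma 7 (Long rings).** Let $\mathcal B$ be a finite family with a nonzero member, invariant under conjugation by a transitive group of permutation matrices. As $L\to\infty$, the profile of $\{L(Z_L(B)-I):B\in\mathcal B\}$ converges uniformly on $[0,1]$ to $\ln\max_{B\in\mathcal B}\|B\|_{1/\theta}$.

**Lemma 8 (A one-sided profile).** For all $\varepsilon,\delta>0$ there is a matrix $G$ such that
$$(2\theta-1)_+-\varepsilon\le\psi_G(\theta)\le1+\varepsilon\ \text{ on }[0,1],\qquad \psi_G(\theta)\le(2\theta-1)_++\varepsilon\ \text{ on }[\delta,1].$$

### B. Simulating switches with pairs of neurons

With slopes in $[-1,1]$, strong reciprocal coupling ties together the magnitudes of two neurons. It leaves their relative sign free, and this sign acts as a switch.

**Lemma 9 (Neuron pairs).** Let $\mathcal M=\{M+[\sigma]N+N'[\sigma]:\sigma\in\{\pm1\}^m\}$ be irreducible. Consider the Hopfield network with slope range $[-1,1]$ and
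$$C=\Lambda I_{2m},\qquad A=\begin{bmatrix}2N'&\Lambda I+2M\\ \Lambda I&2N\end{bmatrix}.$$
As $\Lambda\to\infty$, its profile converges to $\psi_{\mathcal M}$ uniformly on compact subsets of $]0,1[$.

### C. Reduction to one vertex when $p\ne2$

Fix $p\in\,]1,\infty[\,\setminus\{2\}$. Let $\zeta_0$ equal $2$ with probability $1/3$ and $-1$ otherwise. Then $\mathbb E\zeta_0=0$, while $\mathbb EJ(\zeta_0)=(2^{p-1}-2)/3\ne0$. Hence a real multiple $\zeta$ of $\zeta_0$ satisfies
$$\mathbb E\zeta=0,\qquad \mathbb EJ(\zeta)=1.$$
Put $R_p=\mathbb E|\zeta|^p$. Jensen's inequality gives $R_p\ge1$.

**Theorem 10 (One vertex suffices under self-excitation).** Suppose $C_{ii}\ge R_p(C_{ii}-A_{ii})$ for all $i$, and $\mu_{p,[\eta]}(-C+A)\le0$. Then
$$\max_{d\in[0,1]^n}\mu_{p,[\eta]}(-C+A[d])=\mu_{p,[\eta]}(-C+A).$$

The last lemma supplies matrices to which this theorem applies, and for which switching off one neuron destroys the Euclidean estimate.

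**Lemma 11 (A multiscale matrix).** For every $2<p<\infty$ and $R\ge1$, there are a matrix $T$ and a vector $y$ such that

(i) $\ker T=\ker T^\top=\operatorname{span}\{\mathbf 1\}$ and $T_{ii}\le2$ for all $i$;

(ii) $\mu_p(-T)\le0$;

(iii) $y_1=0$ and $(Ty)_1^2>R\,y^\top Ty$.

## V. Exponent sets of linear systems and neural networks

We begin with two consequences of continuity and convexity.

**(a)** If $\psi(0)=\psi(1)$, a nonempty exponent set is $[1,\infty]$, or $]1,\infty[$, or an interval $]p_1,p_2[$ with $1<p_1<p_2<\infty$. The three cases correspond to $\psi(0)<0$, $\psi(0)=0$ and $\psi(0)>0$. A nonconstant profile vanishing at both endpoints gives the second case.

**(b)** Let $\theta_2<\theta_1$, and suppose two profiles satisfy
$$\psi_1(\theta_2)<\psi_1(\theta_1)=0,\qquad \psi_2(\theta_1)<\psi_2(\theta_2)=0.$$
Then $\max\{\psi_1,\psi_2\}$ is negative exactly on $]\theta_2,\theta_1[$.

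### A. Linear systems

*Proof of Theorem 1.* Necessity in both statements follows from Lemmas 5 and 6 and observation (a).

For sufficiency in (i), put $\theta_i=1/p_i$, so that $0<\theta_2<1/2<\theta_1<1$. For small $\varepsilon$ and $\delta$, Lemma 8 gives
$$\psi_G(\theta_2)<\psi_G(\theta_1),\qquad\psi_{G^\top}(\theta_1)<\psi_{G^\top}(\theta_2).$$
Shift $G$ and $G^\top$ by multiples of $I$ and apply (b) to their direct sum. The other three sets come from $I$, $G-\psi_G(0)I$ and $-I$.

For sufficiency in (ii), fix $\varepsilon_0>0$. Supporting lines of $f$ give finitely many functions
$$a+b(2\theta-1)_+\quad\text{or}\quad a+b(1-2\theta)_+,\qquad b\ge0,$$
whose maximum is at least $f-\varepsilon_0$. Each is at most $f$ on all of $[0,1]$, because $a\le f(1/2)=\min f$. Choose $\delta$ so that $f\ge f(0)-\varepsilon_0$ within distance $\delta$ of either endpoint. Choose $\varepsilon$ so that $b\varepsilon\le\varepsilon_0$ for every $b$ used.

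Replace these functions by the profiles of $aI+bG$ and $aI+bG^\top$, respectively. No function decreases by more than $\varepsilon_0$. None increases by more than $\varepsilon_0$, except within distance $\delta$ of one endpoint. There the new value is at most
$$a+b+\varepsilon_0\le f(0)+\varepsilon_0\le f(\theta)+2\varepsilon_0,$$
since $f(0)=f(1)$. The profile of the direct sum is therefore within $2\varepsilon_0$ of $f$. ∎

### B. Networks with slope range $[-1,1]$

*Proof of Theorem 2.* The row and column formulas for $\mu_\infty$ and $\mu_1$, together with Lemma 6, give $\psi(0)=\psi(1)=\alpha(-C+|A|)$. By (a), only the listed sets can occur.

Consider the four row-stochastic $2\times2$ matrices with entries in $\{0,1\}$:
$$\mathcal R=\Big\{\tfrac12\mathbf 1\mathbf 1^\top+\tfrac12[\sigma]\mathbf 1(e_1-e_2)^\top:\sigma\in\{\pm1\}^2\Big\}.$$
This family is irreducible and invariant under exchanging the coordinates, and $\psi_{\mathcal R}(0)=1$. For $1<p<\infty$, equal weights are optimal. Testing $\mathbf 1e_1^\top$ on $(1,t)$ with $0<t<1$ gives
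$$\psi_{\mathcal R}(1/p)\ge\frac{1+t^{p-1}}{1+t^p}>1.$$
By convexity, $\psi_{\mathcal R}$ is strictly increasing, and so $\psi_{\mathcal R^\top}$ is strictly decreasing.

For (i), put $\theta_i=1/p_i$. Lemma 9 applied to $\mathcal R$ gives a four-neuron network with $\psi(\theta_2)<\psi(\theta_1)$. Change its dissipation to $cI$, with $c$ chosen so that $\psi(\theta_1)=0$. The Jacobian at $d=0$ shows that $-c\le\psi(\theta_2)<0$. Hence $c>0$, and we may rescale time to make $c=1$.

Repeat the construction with $\mathcal R^\top$ and with $\theta_1,\theta_2$ exchanged. By (b), the direct sum has exponent set $]p_1,p_2[$. Choosing $c$ so that $\psi(0)=0$ gives $]1,\infty[$ instead. The choices $A=I$ and $A=0$ give the remaining sets.

For (ii), note that $\max_{B\in\mathcal R}\|B\|_{1/\theta}=2^\theta$. The ring families built from $\mathcal R$ are irreducible and of the form $\{M+[\sigma]N\}$. By Lemma 7, their profiles converge to $\theta\ln2$. After transposing, scaling and shifting, every nonconstant affine function is a limit of profiles of families covered by Lemma 9.

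Approximate the given convex function by a maximum of finitely many such affine functions. Apply Lemma 9 to the corresponding families with one large $\Lambda$, and take the direct sum. ∎

**Remark 12 (Comparison with matrix inequalities).** The Euclidean test with diagonal multipliers, as in [4], asks for $P\succ0$, a diagonal $Q\succ0$ and $c>0$ such that
$$2x^\top P(-x+Ay)+x^\top Qx-y^\top Qy\le-2c\,x^\top Px\qquad\text{for all }x,y.$$
Setting $x=Ay$ gives $\|A\|_{2,Q^{1/2}}<1$, so $2$ belongs to the exponent set. The contracting Hopfield networks above with $2\notin\,]p_1,p_2[$ therefore fail this test, even though $P$ need not be diagonal.

### C. Networks with monotonic activations

*Proof of Theorem 3.* We first prove (ii). Rotation by a right angle preserves the Jacobian family, so equal weights are optimal at every exponent $r\in\,]1,\infty[$. By convexity of the log norm, it suffices to check $d\in\{0,1\}^2$. The vertex $d=0$ has negative log norm.

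Put $\theta=1/r$, $a=|x_1|^r$ and $b=|x_2|^r$. By (1), the vertices $(1,0)$ and $(0,1)$ have negative log norm exactly when $ka^\theta b^{1-\theta}<a+(p-1)b$ for all $(a,b)\neq0$. This is equivalent to
$$k<K(\theta):=\Big(\frac1\theta\Big)^\theta\Big(\frac{p-1}{1-\theta}\Big)^{1-\theta}.$$
The function $K$ extends continuously to $[0,1]$. The weighted AM–GM inequality gives $K(\theta)\le p$, with equality only at $\theta=1/p$.

For the vertex $(1,1)$, the bound $|\sinh(st)|\le|s||\sinh t|$ for $|s|\le1$ gives
$$|a^\theta b^{1-\theta}-a^{1-\theta}b^\theta|\le|1-2\theta|(a+b).$$
At $r=p$, the log norm of this vertex is thus at most $-1+k|p-2|/p<0$. So the exponent set is an interval containing $p$, and its members $r\in\,]1,\infty[$ satisfy $K(1/r)>k$. This proves (ii). After rescaling time, it also proves (i) for $p<2$.

Now let $p>2$ and $c=2R_p$. Take $T$ and $y$ from Lemma 11 with $R=4c$, and set
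$$C=cI,\qquad A=cI-T.$$
Theorem 10 gives $\mu_p(-C+A[d])\le0$ for all $d\in[0,1]^n$.

We claim that $\psi(1/2)>0$. Otherwise, a limit of normalized weights gives a nonzero $w\ge0$ that satisfies (1) for every Jacobian, with exponent $2$ and $b=0$. At $d=\mathbf 1$ this says $[w]T+T^\top[w]\succeq0$. This form vanishes at $\mathbf 1$, so $T^\top w=0$. Hence $w$ is constant.

Take $d=\mathbf 1-e_1$ and $x=y+te_1$. Then $[d]x=y$, and
$$x^\top(-C+A[d])x=-ct^2-t(Ty)_1-y^\top Ty.$$
The maximum over $t$ is $(Ty)_1^2/(4c)-y^\top Ty>0$. This contradiction proves the claim.

Increase $C$ by $bI$, where $0<b<\psi(1/2)$, keeping $A$ fixed. The new network is contracting in $\ell_p$, and its profile satisfies $\psi(1/p)<0<\psi(1/2)$. Convexity gives $\psi(1)>0$.

Finally, let $\lceil A\rceil^+$ be $\lceil A\rceil$ with negative diagonal entries replaced by zero. The matrix $-C+\lceil A\rceil^+$ dominates the Metzler majorant of every Jacobian, and each of its rows is attained by one of these majorants. Hence
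$$\psi(0)=\alpha(-C+\lceil A\rceil^+)\ge\psi(1)>0.$$
Rescaling time makes $C=I$. ∎

### D. The cost of changing the exponent

*Proof of Theorem 4.* We first show that, for zero-diagonal $A$ and all $r$,
$$\tfrac18\nu_A(1/r)\le c_r(A)\le\nu_A(1/r). \tag{3}$$
The upper bound follows from $\mu(A[d])\le\|A\|$. For $r\in\{1,\infty\}$, both $c_r(A)$ and $\nu_A(1/r)$ equal $\rho(|A|)$.

For other $r$, fix a weighted norm in which all $\mu(A[d])\le b$, and assume $A\ne0$. Choose a unit vector $y$ with $\|Ay\|=\|A\|$, and put $z=Ay/\|A\|$. Independently for each $i$, let $(x_i,d_i)$ equal $(y_i,1)$ with probability $1/4$ and $(z_i,0)$ otherwise. Since $A$ has zero diagonal, averaging (1) gives
$$b\ge\tfrac1{16}\sum_iw_i\big(J(y_i)+3J(z_i)\big)(Ay)_i\ge\tfrac18\|A\|.$$
This proves (3). It also holds for firing-rate networks, because $\nu_{A^\top}(1-\theta)=\nu_A(\theta)$.

*Upper bound.* Every absolute row sum of an $n\times n$ matrix $X$ is at most $n^{1/p}\|X\|_p$. With Lemma 6, this gives
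$$\nu_A(0)=\nu_A(1)\le n^{1/p}\nu_A(1/p),\qquad \nu_A(1/2)\le\nu_A(1/p).$$
Log-convexity between consecutive points of $0,1/p,1/2,1$ yields $\nu_A(1/r)\le n^{\gamma(p,r)}\nu_A(1/p)$. Now apply (3).

*Sharpness.* Put $m=\lfloor(n/2)^{2/p}\rfloor$ and $N=m\lfloor n/(2m)\rfloor$. Then $m\ge n^{2/p}/4$ and $n/4\le N\le n/2$. Bennett, Goodman and Newman [14] show that, for $2\le p<\infty$, some $B\in\{\pm1\}^{N\times m}$ satisfies
$$\|Ba\|_p\le K_p\max\{N^{1/p},m^{1/2}\}\,\|a\|_2\qquad\text{for all }a,$$
where $K_p$ depends only on $p$.

Split the $N$ coordinates into $m$ equal blocks. Define $Wx=m^{-1/2}Ba(x)$, where $a(x)$ is the vector of block averages. Since $m^{-1/2}\|a(x)\|_2\le N^{-1/p}\|x\|_p$, we have $\|W\|_p\le2K_p$. Let $A=\left[\begin{smallmatrix}0&W\\W&0\end{smallmatrix}\right]$, padded with zeros to size $n$. We apply (2) to vectors $(x,x,0)$.

- If $x$ is the indicator of a uniformly random block, then $|(Wx)_i|=m^{-1/2}$ and $\mathbb E|x_i|^r=1/m$. Thus $\nu_A(1/r)\ge m^{1/r-1/2}$. In particular, $\nu_A\ge\nu_A(1/2)\ge1$ everywhere.
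- If $x$ is constant on blocks and $a(x)$ is a uniformly random row of $B$, then $|x_i|=1$ and $\mathbb E|(Wx)_i|^r\ge m^{r/2}/N$. Thus $\nu_A(1/r)\ge m^{1/2}N^{-1/r}$.

Also $\nu_A(0)=\rho(|A|)=\sqrt m$. Altogether $\nu_A(1/r)\ge n^{\gamma(p,r)}/2$ for every $r$. By (3), we may take $k_p=1/(32K_p)$. ∎

## VI. Discussion

For a linear system, no diagonally weighted $\ell_p$ norm improves on the best diagonally weighted $\ell_2$ norm. For a neural network, every other exponent in $]1,\infty[$ can do so, even with ReLU activations. Without self-loops and with uniform dissipation, Theorem 4 limits the improvement to a factor of $8$ in the dissipation, while a poor choice of exponent can cost a power of $n$.

The classification for monotonic activations remains incomplete. Theorem 3 confines the exponent set of a Hopfield network to an arbitrarily small neighborhood of any $p\in\,]1,3]$. We do not know whether this is possible for every finite $p$. We have also not classified exponent sets under nondiagonal weights.

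## Appendix

### A. Proof of Lemma 5

The three identities follow from duality and the definitions. The Stein–Weiss theorem [7] gives
$$\|X\|_{1/\theta,[\eta]}\le\|X\|_{1/\theta_0,[\eta_0]}^{1-t}\,\|X\|_{1/\theta_1,[\eta_1]}^{t} \tag{4}$$
for $\theta=(1-t)\theta_0+t\theta_1$ and $\eta=\eta_0^{1-t}\eta_1^t$. Here we use that a real matrix has the same norm on real and complex $\ell_p$. Taking $X=I+hM$ and $h\downarrow0$ proves convexity.

For continuity, note that the profile is the maximum of the profiles of the strongly connected components. Indeed, passing to principal submatrices does not increase the log norm [1, Lemma 12], and scaling makes the blocks between components arbitrarily small. So assume that $\mathcal M$ is irreducible.

If $i\ne j$ and $\eta_i\ge\eta_j$, the principal submatrix on $\{i,j\}$ and the bound $\mu_p(\pm e_ie_j^\top)\ge1/2$ give
$$\mu_{p,[\eta]}(M)\ge\tfrac12|M_{ij}|\,\eta_i/\eta_j-|M_{ii}|-|M_{jj}|-|M_{ji}|.$$
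The infimum may therefore be restricted to a compact set of positive weights that does not depend on $p$. Finally,
$$\mu_p(M)=\inf_{h>0}\frac{\|I+hM\|_p-1}{h}=\sup_{t>0}\frac{\ln\|e^{tM}\|_p}{t}$$
is both upper and lower semicontinuous in $(1/p,M)$. Continuity of the profile follows. ∎

### B. Proof of Lemma 6

The endpoint values follow from [1, Theorem 10], applied to $A$ and $|A|$. Log-convexity follows from (4).

Let $b=\psi_A(1/2)$. The convex cone $\{2b[w]-[w]A-A^\top[w]:w>0\}$ contains no positive definite matrix. Separation, as in [15], gives a nonzero $\Sigma\succeq0$ with $(A\Sigma)_{ii}\ge b\Sigma_{ii}$ for all $i$. Let $x$ be a centered Gaussian vector with covariance $\Sigma$. If $\Sigma_{ii}>0$, conditioning on $x_i$ gives
$$\mathbb E\,J(x_i)(Ax)_i=\frac{(A\Sigma)_{ii}}{\Sigma_{ii}}\,\mathbb E|x_i|^p\ge b\,\mathbb E|x_i|^p.$$
The other coordinates vanish. Thus (1) gives $\psi_A\ge b$ on $]0,1[$, and convexity extends this to the endpoints.

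For $b=\nu_A(1/2)$, separate the cone $\{b^2[w]-A^\top[w]A:w>0\}$ instead. This gives $(A\Sigma A^\top)_{ii}\ge b^2\Sigma_{ii}$, and (2) applies to the corresponding Gaussian vector. ∎

### C. Proof of Lemma 7

Fix $\theta=1/p\in\,]0,1[$ and put $\nu=\max_{B\in\mathcal B}\|B\|_p$. We show that the profile $\psi$ of $\{Z_L(B):B\in\mathcal B\}$ satisfies
$$(1-\pi^2/L^2)\,\nu^{1/L}\le\psi(\theta)\le\nu^{1/L}. \tag{5}$$
These bounds extend to the endpoints by continuity. They imply the lemma because $\ln\nu$ is bounded in $\theta$.

Giving layer $l$ the weight $\nu^{l/L}$ makes $\|Z_L(B)\|\le\nu^{1/L}$. This proves the upper bound.

For the lower bound, suppose some weights give $\mu(Z_L(B))\le b$ for all $B$. By symmetry, we may take them constant on each layer. Choose $B$ and $x\ne0$ with $\|Bx\|_p=\nu\|x\|_p$. Put $z^j=Z_L(B)^{j-1}(x,0,\dots,0)$, and let $N_j$ be its weighted norm. Then $N_{j+L}=\nu N_j$ for $1\le j\le L$.

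Let $r_j=(2/L)\sin^2(\pi j/L)$ for $0\le j\le L$, so that $\sum_jr_j=1$. For $0\le s<L$, apply (1) to the unit vector
$$\sum_{j=1}^{L-1}r_j^\theta\,z^{s+j}/N_{s+j}.$$
Its summands occupy distinct layers, and the last one is mapped to the unused layer. Therefore
$$b\ge\sum_{j=1}^{L-2}r_{j+1}^{1-\theta}r_j^\theta\,\frac{N_{s+j+1}}{N_{s+j}}.$$
Averaging over $s$ and using AM–GM gives $b\ge\nu^{1/L}\sum_jr_{j+1}^{1-\theta}r_j^\theta$.

For $u,v\ge0$ we have
$$(1-\theta)u+\theta v-u^{1-\theta}v^\theta\le(\sqrt u-\sqrt v)^2.$$
Indeed, the left side is nonnegative, and its values at $\theta$ and $1-\theta$ add up to at most the right side. Consequently,
$$\sum_jr_{j+1}^{1-\theta}r_j^\theta\ge1-\sum_{j=0}^{L-1}(\sqrt{r_{j+1}}-\sqrt{r_j})^2=1-2\Big(1-\cos\frac\pi L\Big)\ge1-\frac{\pi^2}{L^2}.$$
This proves (5). ∎

### D. Proof of Lemma 8

For $m\ge2$, define an operator on functions $x$ on $\{\pm1\}^m\times\{1,\dots,m\}$ by
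$$(Bx)(\sigma,i)=\frac1{\sqrt m}\sum_{j=1}^m\sigma_ja_j,\qquad a_j=2^{-m}\sum_\tau\tau_j\,x(\tau,j).$$
Sign changes of $\sigma$ and simultaneous permutations of the indices generate a transitive permutation group that commutes with $B$. All absolute row and column sums of $B$ equal $\sqrt m$, so $\|B\|_p\le\sqrt m$.

Normalize the norm of $x$ by the uniform probability measure, which does not change operator norms. Jensen's inequality gives $\|a\|_p\le m^{1/p}\|x\|_{L_p}$.

For $p\le2$,
$$\|Bx\|_{L_p}\le m^{-1/2}\|a\|_2\le m^{1/p-1/2}\|x\|_{L_p},$$
with equality at $x(\sigma,i)=\sigma_1\mathbf 1_{i=1}$.

For $2\le p<\infty$, Khintchine's inequality $\|\sum_j\sigma_ja_j\|_{L_p}\le\sqrt p\,\|a\|_2$ gives $\|B\|_p\le\sqrt p$. The vector $x(\sigma,i)=\sigma_i$ gives $\|B\|_p\ge1$.

Thus $\ln\|B\|_{1/\theta}/\ln\sqrt m$ lies between $(2\theta-1)_+$ and $1$. As $m\to\infty$, it converges to $(2\theta-1)_+$ uniformly on $[\delta,1]$. By Lemma 7, the matrix $G=L(Z_L(B)-I)/\ln\sqrt m$ works when first $m$ and then $L$ are large. ∎

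### E. Proof of Lemma 9

Profiles are convex, so pointwise convergence on $]0,1[$ suffices. Fix $1<p<\infty$. Write $x=(x',x'')$ and $y=[d]x=(y',y'')$, so that $y$ ranges over all vectors with $|y|\le|x|$. For weights $(w',w'')$, the left side of (1) is $\Lambda S+V$, where
$$S=\sum_i\big[w_i'J(x_i')(y_i''-x_i')+w_i''J(x_i'')(y_i'-x_i'')\big],$$
$$V=2\sum_i\big[w_i'J(x_i')(My''+N'y')_i+w_i''J(x_i'')(Ny'')_i\big].$$

*Upper bound.* Fix $w'=w''=w>0$. Then
$$S\le-\sum_iw_i\big(|x_i'|^{p-1}-|x_i''|^{p-1}\big)\big(|x_i'|-|x_i''|\big)\le0.$$
Moreover, $S=0$ exactly when, for some vector $\xi$ and signs $\sigma$,
$$x'=y''=\xi,\qquad x''=y'=[\sigma]\xi. \tag{6}$$
On this set,
$$V=2\sum_iw_iJ(\xi_i)\big((M+[\sigma]N+N'[\sigma])\xi\big)_i,\qquad\|x\|^p=2\sum_iw_i|\xi_i|^p.$$
By compactness, the maximum of $\Lambda S+V$ over $\|x\|=1$, $|y|\le|x|$ converges to the maximum of $V$ subject also to (6). This is the largest log norm in $\mathcal M$ for the weights $w$. Optimizing $w$ gives $\limsup_{\Lambda\to\infty}\psi(1/p)\le\psi_{\mathcal M}(1/p)$.

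*Lower bound.* Let $b>\liminf_{\Lambda\to\infty}\psi(1/p)$. Along a sequence $\Lambda\to\infty$, there are weights of total mass one that satisfy (1) with this $b$ and converge to some $(w',w'')\ge0$. Dividing (1) by $\Lambda$ shows that $S\le0$ for the limiting weights. Taking $x'=y'=se_i$ and $x''=y''=te_i$ gives
$$(t-s)(w_i's^{p-1}-w_i''t^{p-1})\le0\qquad\text{for all }s,t>0.$$
Letting $t\to s$ from both sides gives $w'=w''=:w$.

On the set (6), $S$ vanishes for all weights. Passing to the limit there shows that $w$ satisfies (1) for every member of $\mathcal M$. Irreducibility gives $w>0$, so $\psi_{\mathcal M}(1/p)\le b$. ∎

### F. Proof of Theorem 10

Put $b=\mu_{p,[\eta]}(-C+A)\le0$. By convexity, it suffices to consider $d\in\{0,1\}^n$. Fix $x$. Let $\tilde x_i=x_i$ if $d_i=1$, and $\tilde x_i=\zeta_ix_i$ if $d_i=0$, where the $\zeta_i$ are independent copies of $\zeta$. For $i\ne j$,
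$$\mathbb E\,J(\tilde x_i)\tilde x_j=J(x_i)\,d_jx_j.$$
For $d_i=0$, the diagonal term satisfies
$$(A_{ii}-C_{ii})\,\mathbb E|\tilde x_i|^p=-R_p(C_{ii}-A_{ii})|x_i|^p\ge-C_{ii}|x_i|^p.$$
Therefore
$$\sum_iw_iJ(x_i)\big((-C+A[d])x\big)_i\le\mathbb E\sum_iw_iJ(\tilde x_i)\big((-C+A)\tilde x\big)_i\le b\,\mathbb E\|\tilde x\|^p_{p,[\eta]}.$$
Since $b\le0$ and $R_p\ge1$, the last expression is at most $b\|x\|_{p,[\eta]}^p$. ∎

### G. Proof of Lemma 11

*Construction.* Define
$$g(\delta)=\frac{J(1+\delta)-1}{(p-1)\delta},\qquad g(0)=1.$$
This function is continuous and positive, and it grows like $|\delta|^{p-2}$. Choose $\kappa\in\,]0,1]$ with
$$\kappa\le\frac{g(\delta)}{(1+|\delta|)^{p-2}}\le\frac1\kappa\qquad\text{for all }\delta. \tag{7}$$
Put $\varepsilon=\kappa/4$, and choose $K$ so that $\beta:=(1-\varepsilon)^K<\varepsilon/(4R)$. Define $v\in\mathbb R^K_{>0}$ by $v_k^2=\varepsilon(1-\varepsilon)^{k-1}$, so that $\|v\|_2^2=1-\beta$.

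Let $M$ be the upper triangular matrix with
$$M_{kk}=1-v_k^2,\qquad M_{kl}=-2v_kv_l\quad(k<l).$$
Then $M+M^\top=2(I-vv^\top)$, $M_{kk}\ge3/4$, and $|M_{kl}|\le1$. Index vectors $x$ by $0,\dots,K$. For $s\ge2$, to be chosen last, set
$$(Dx)_k=s^{1-k}(x_k-x_0)\quad(1\le k\le K),\qquad T=D^\top MD.$$

*Statement (i).* The matrix $M$ is invertible, and $D$ is onto with kernel $\operatorname{span}\{\mathbf 1\}$. This gives both kernels. Also $T_{kk}\le1$ for $k\ge1$, and $T_{00}\le\sum_ks^{2-2k}\le2$.

*Statement (iii).* Choose $y$ with $Dy=v$, and add a multiple of $\mathbf 1$ to make $y_1=0$. Then $y^\top Ty=\beta(1-\beta)\le\beta$, while
$$(Ty)_1=(Mv)_1=2\beta v_1-M_{11}v_1=\sqrt\varepsilon\,(2\beta-1+\varepsilon).$$
Since $\beta\le1/16$ and $\varepsilon\le1/4$, we get $(Ty)_1^2\ge\varepsilon/4>R\beta$.

*Statement (ii).* We must show $J(x)^\top Tx\ge0$ for all $x$. By homogeneity and continuity, assume $x_0=1$. Put
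$$\delta_k=x_k-1,\qquad \xi_k=s^{1-k}\delta_k,\qquad g_k=g(\delta_k),\qquad E=\sum_kg_k\xi_k^2.$$
Then $J(x)^\top Tx=(p-1)Q$, where
$$Q=\sum_{k\le l}M_{kl}\,g_k\xi_k\xi_l.$$

Choose $\tau\in\,]0,1]$ so that $|g-1|\le\omega:=\kappa\beta/(8K^2)$ on $[-\tau,\tau]$. Call an index $k$ *large* if $|\delta_k|\ge\tau$. Let $j$ be the first large index, with $j=K+1$ if there is none. Obtain $Q_0$ from $Q$ by deleting the off-diagonal terms with $l>j$ and replacing $g_k$ by $1$ for $k<j$.

**Step 1: $Q_0\ge\beta E/4$.** Let $u$ and $v'$ consist of the first $j-1$ entries of $\xi$ and $v$. Put $q=\|u\|_2^2-(v'^\top u)^2$. Cauchy–Schwarz gives
$$q\ge(1-\varepsilon)^{j-1}\|u\|_2^2\ge\beta\|u\|_2^2.$$
If $j=K+1$, then $Q_0=q$. Otherwise,
$$Q_0=q-2v_j\xi_j\,v'^\top u+\sum_{k\ge j}M_{kk}g_k\xi_k^2.$$
Here $v_j^2(v'^\top u)^2\le\varepsilon q$, so
$$|2v_j\xi_j\,v'^\top u|\le\frac q2+2\varepsilon\xi_j^2\le\frac q2+\frac12g_j\xi_j^2.$$
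In both cases $Q_0\ge\frac\beta2\|u\|_2^2+\frac14\sum_{k\ge j}g_k\xi_k^2$. Since $g_k\le2$ for $k<j$, the claim follows.

**Step 2: the replacements cost at most $\beta E/8$.** At most $K^2$ terms change. Each changes by at most $\omega|\xi_k\xi_l|\le\omega E/\kappa$.

**Step 3: the deleted terms are negligible for large $s$.** Consider $k<l$ with $l>j$. Put $i=k$ if $k$ is large, and $i=j$ otherwise. Then $i$ is large, $i<l$, and $g_k\le2g_i/\kappa$. Hence
$$g_k|\xi_k\xi_l|\le\sqrt{2E/\kappa}\,\sqrt{g_i\xi_l^2}.$$
If $|\delta_l|\le\sqrt s\,|\delta_i|$, then $\xi_l^2\le\xi_i^2/s$, so $g_i\xi_l^2\le E/s$. Otherwise, (7) and $|\delta_i|\ge\tau$ give
$$g_i\xi_l^2\le\frac{g_i}{g_l}E\le\frac1{\kappa^2}\Big(\frac2{\tau\sqrt s}\Big)^{p-2}E.$$
Because $p>2$, both coefficients of $E$ tend to zero as $s\to\infty$, uniformly in $x$. Choose $s$ so that the deleted terms total at most $\beta E/8$ in absolute value.

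The three steps give $Q\ge0$. ∎

## References

[1] A. Davydov, A. V. Proskurnikov, and F. Bullo, "Non-Euclidean contraction analysis of continuous-time neural networks," *IEEE Trans. Automat. Control*, 70(1):235–250, 2025. arXiv:2110.08298.

[2] Y. Fang and T. G. Kincaid, "Stability analysis of dynamical neural networks," *IEEE Trans. Neural Netw.*, 7, 1996.

[3] M. Forti and A. Tesi, "New conditions for global stability of neural networks with application to linear and quadratic programming problems," *IEEE Trans. Circuits Syst. I*, 42, 1995.

[4] A. Gokhale, A. V. Proskurnikov, Y. Kawano, and F. Bullo, "Contracting neural networks: Sharp LMI conditions with applications to integral control and deep learning," arXiv:2604.00119, 2026.

[5] Z. Aminzare and E. D. Sontag, "Logarithmic Lipschitz norms and diffusion-induced instability," *Nonlinear Anal.*, 83, 2013.

[6] R. Ofir and M. Margaliot, "Orthant-monotonic norms and admissible matrix measures," arXiv:2605.24567, 2026.

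[7] E. M. Stein and G. Weiss, "Interpolation of operators with change of measures," *Trans. Amer. Math. Soc.*, 87, 1958.

[8] W. B. Johnson and L. Jones, "Every $L_p$ operator is an $L_2$ operator," *Proc. Amer. Math. Soc.*, 72, 1978.

[9] L. Weis, "Integral operators and changes of density," *Indiana Univ. Math. J.*, 31, 1982.

[10] D. M. Oberlin, "$M_p(G)\ne M_q(G)$ $(p^{-1}+q^{-1}=1)$," *Israel J. Math.*, 22, 1975.

[11] C. Herz, "On the asymmetry of norms of convolution operators. I," *J. Funct. Anal.*, 23, 1976.

[12] A. M. Mantero, "Asymmetry of twisted convolution operators," *J. Funct. Anal.*, 47, 1982.

[13] M. Martín, J. Merí, and M. Popov, "On the numerical index of real $L_p(\mu)$-spaces," *Israel J. Math.*, 184, 2011.

[14] G. Bennett, V. Goodman, and C. M. Newman, "Norms of random matrices," *Pacific J. Math.*, 59, 1975.

[15] G. P. Barker, A. Berman, and R. J. Plemmons, "Positive diagonal solutions to the Lyapunov equations," *Linear Multilinear Algebra*, 5, 1978.
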